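# Transfer Learning under High-dimensional Poisson Regression at Every Signal Strength

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study transfer learning for sparse Poisson regression with Gaussian predictors, a case that the bounded-variance assumption of Tian and Feng (2023) excludes. Let $r$ be the standard deviation of the linear predictor. For every $r\ge1$, we determine up to constant factors the sample sizes needed to reach a given $\ell_2$-accuracy with the help of $\ell_1$-close sources. For bounded $r$, the minimax rate is that of Tian and Feng. As $r$ grows, it first improves as the Fisher information predicts and then passes through a freezing transition. Beyond the transition, the Fisher rate is unattainable, but the gain from transfer can be superlinear in the amount of source data. A convex algorithm based on capped counts is rate-optimal on both sides of the transition. For still stronger signals we match the lower bound by a combinatorial algorithm. Finally, we give an example with identically distributed predictors in which every estimator that pools the sources, including the two-step Trans-GLM algorithm, loses a polynomial factor.

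## 1 Introduction

Counts such as sequencing reads or page views often range over many orders of magnitude within one dataset. A large count fixes its log-mean precisely, while a small count says little about it. When the *target* dataset is small, related *source* datasets may therefore help in two ways. They add observations, and they supply rare, very precise observations that the target is unlikely to contain. On the other hand, a precise observation is sensitive to small differences between source and target. This paper determines how these effects balance.

Transfer learning for sparse regression was developed by Bastani (2021) and Li et al. (2022), and extended to multi-source generalized linear models (GLMs) by Tian and Feng (2023). Suppose that the target coefficient is $s$-sparse in $\mathbb R^p$ and that each source coefficient is within $\ell_1$-distance $h$ of it. With $n_0$ target observations and $N$ observations in total, Tian and Feng obtain the minimax lower bound
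$$
\sqrt{\frac{s\log p}{N}}+\sqrt{\frac{s\log p}{n_0}}\wedge h^{1/2}\Big(\frac{\log p}{n_0}\Big)^{1/4}\wedge h. \tag{1}
$$
For small $h$ they attain it by pooling the data and then debiasing on the target. Their Assumption 3 bounds the conditional variance of the response. For Poisson regression this rules out Gaussian predictors, and their Poisson simulations truncate each predictor at $\pm0.5$. Li et al. (2024) and He et al. (2024) relax a different condition, the similarity of Hessians (Assumption 4), by fitting the contrasts jointly. Their rates keep the form (1).

For a single dataset, sparse Poisson regression has been studied under boundedness conditions (Abramovich and Grinshtein, 2016; Ivanoff et al., 2016). The role of signal strength has been studied for logistic regression (Hsu and Mazumdar, 2024; Chardon et al., 2024). The closest work on the Poisson model is Lerasle and Roche (2026), who analyze the unpenalized maximum likelihood estimator under Gaussian design. They recover its asymptotic risk under a sample size condition that grows rapidly with the signal strength, and give further guarantees for samples slightly superlinear in the dimension. We know of no matching bounds for the sparse model at general signal strength, even without sources.

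Our contribution has three parts. First, we prove matching lower and upper bounds on the sample sizes at every signal strength, without Assumptions 3 and 4 of Tian and Feng. They show how far (1) can be improved. Second, we give a convex algorithm that is rate-optimal whenever $r^2\lesssim\log(1/\epsilon)$, where $\epsilon$ is the error. This range contains the freezing transition. Third, we show that no choice of loss or penalty makes pooling optimal in general.

Section 2 describes the model and the algorithms. Section 3 states the bounds, Section 4 gives the example on pooling, and Section 5 discusses limitations. All proofs are in the supplementary materials.

## 2 Methodology

We write $\mathbb B_1$ and $\mathbb B_2$ for the unit $\ell_1$- and $\ell_2$-balls of $\mathbb R^p$, and $e_1$ for the first coordinate vector. The variable $Z$ is standard normal, with density $\phi$ and upper tail $\bar\Phi$. We put $a\wedge b=\min(a,b)$ and $a\vee b=\max(a,b)$. The symbols $\lesssim$ and $\asymp$ hide positive constants.

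### 2.1 Target data, source data, and signal strength

Dataset $0$ is the target and has $n_0$ observations. Datasets $1,\dots,K$ are the sources and have $n$ observations each, so $N=n_0+Kn$. All observations are independent, and in dataset $k$,
$$
x\sim\mathcal N(0,\Sigma^{(k)}),\qquad y\mid x\sim\mathrm{Poisson}\big(\exp(x^Tw^{(k)})\big).
$$
We want to estimate $\beta=w^{(0)}$. The *signal strength* of dataset $k$ is $r_k=\{(w^{(k)})^T\Sigma^{(k)}w^{(k)}\}^{1/2}$.

Fix $\kappa\ge1$. The parameter space $\Xi(s,h,r)$ consists of all configurations in which every $\Sigma^{(k)}$ has its eigenvalues in $[1/\kappa,\kappa]$ and
$$
\|\beta\|_0\le s,\qquad \max_k\|w^{(k)}-\beta\|_1\le h,\qquad \min_{0\le k\le K}r_k\ge r .
$$
The covariance matrices are unknown and need not resemble each other. There is no upper bound on $\|\beta\|_2$.

### 2.2 The capped likelihood

For an integer $T\ge1$, define
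$$
\mathcal L^{(k)}_T(w)=\sum_i\Big\{\Big(1\wedge\frac{T}{y^{(k)}_i+1}\Big)\exp(w^Tx^{(k)}_i)-(y^{(k)}_i\wedge T)\,w^Tx^{(k)}_i\Big\}.
$$
This is an ordinary Poisson loss with a capped response and an offset, so it is convex. The offset makes its score exactly unbiased (Lemma 2). The cap prevents a few huge counts from dominating the fit.

To see where the loss comes from, regard $y$ as a Poisson process observed on $[0,1]$ and stop it at its $T$-th arrival, as in the truncated life tests of Epstein (1954). The loss is the negative log-likelihood of the stopped process, averaged over the unobserved arrival times.

### 2.3 Two-step transfer learning with capped counts

We keep the two-step structure of Tian and Feng. Each source receives its own contrast, as in Li et al. (2024) and He et al. (2024). The second step may rescale the first estimate, as in Lin et al. (2024). Rescaling is useful here because large counts magnify errors in the direction of $\beta$.

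**Algorithm 1.** The inputs are the data, $h$, an accuracy $\epsilon$, and constants $\eta_0\in(0,1/2)$ and $C_\lambda$.

1. *Transferring step.* Let $T=\lceil(\eta_0\epsilon)^{-2}\rceil$ and $\lambda=C_\lambda\{\log p\sum_{k\ge1}\sum_i(y_i^{(k)}\wedge T)\}^{1/2}$. Let $\tilde\beta$ be the $w$-component of a minimizer of
$$
\sum_{k=1}^K\mathcal L_T^{(k)}(w+\delta_k)+\lambda\|w\|_1\quad\text{subject to }\max_k\|\delta_k\|_1\le h .
$$
2. *Debiasing step.* If $h\le\epsilon/4$, output $\hat\beta=\tilde\beta$. Otherwise let $T=\lceil\epsilon^{-2}\rceil$ and output a minimizer $\hat\beta$ of $\mathcal L_T^{(0)}$ over
$$
\mathcal C=\{t\tilde\beta+\delta:\ 0\le t\le2,\ \|\delta\|_1\le4h\}.
$$

For very strong signals we use a variant that searches over supports.

**Algorithm 2.** For a threshold $T$, replace the transferring step by the minimization of
$$
\sum_{k=1}^K\ \sum_{i:\,y_i^{(k)}\ge T}\big|\log y^{(k)}_i-(w+\delta_k)^Tx^{(k)}_i\big|\quad\text{subject to }\|w\|_0\le s,\ \max_k\|\delta_k\|_1\le h .
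$$

The *target-only version* of either algorithm runs the transferring step with $h=0$ and with the target as the only source.

## 3 Theory

**Assumption 1.** We have $r\ge1$, $6\le s\le p^{1/4}$, $1\le K\le s$, $n\ge n_0$, and $N\le p^A$ for a constant $A$. The dimension $p$ exceeds a sufficiently large constant.

This assumption is in force throughout, and $0<\epsilon\le1/9$ in Theorems 1–3. Unless stated otherwise, constants depend only on $\kappa$ and $A$. In particular, they do not depend on $r$.

The results involve three functions of the accuracy:
$$
J(\epsilon)=\mathbb E\big[1\wedge\epsilon^2e^{rZ}\big],\qquad z(\epsilon)=\frac{2\log(1/\epsilon)}{r},\qquad b(\epsilon)=1+\frac{r}{1+z(\epsilon)} .
$$
A count with mean $\mu$ determines $\log\mu$ to within about $\mu^{-1/2}$. Thus $J$ is the effective fraction of observations that are informative at accuracy $\epsilon$, and $b$ measures how many further digits an informative observation carries. We suppress the argument $\epsilon$ and put
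$$
m_0=n_0J,\qquad m=nJ,\qquad \Gamma_0=\frac{\epsilon^2}{h^2}\Big(1+\frac{m_0}{\log p}\Big),\qquad \Gamma=\frac{\epsilon^2}{h^2}\Big(1+\frac{m}{\log p}\Big).
$$
The ratios $\Gamma_0$ and $\Gamma$ compare $\epsilon^2$ with the squared size of the part of a contrast that one dataset cannot resolve. They are infinite when $h=0$.

### 3.1 Theory on the convex algorithm

**Theorem 1** ($\ell_2$-estimation error bound of Algorithm 1). *There are constants $\eta_0$, $C_\lambda$ and $L$ such that, if $Km\ge Ls\log p$ and $\Gamma_0\ge L$, Algorithm 1 satisfies*
$$
\inf_{\Xi(s,h,r)}\mathbb P(\|\hat\beta-\beta\|_2\le\epsilon)\ge0.9. \tag{2}
$$
*If $m_0\ge Ls\log p$, its target-only version satisfies (2).*

### 3.2 Minimax sample sizes at every signal strength

Let
$$
B_0=b\wedge\log p,\qquad B=B_0\wedge\log(e+\Gamma).
$$
Both are at least one. For $L>0$, consider the conditions
$$
\begin{aligned}
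\mathsf T(L):&\quad m_0B_0\ge Ls\log p,\\
\mathsf S(L):&\quad KmB\ge Ls\log p\quad\text{and}\quad\Gamma_0\ge L .
\end{aligned}
$$
The first says that the target suffices on its own. The second says that the sources can learn the sparse part and the target can correct the contrast.

**Theorem 2** (Minimax lower bound). *There is a constant $c>0$ such that, if neither $\mathsf T(c)$ nor $\mathsf S(c)$ holds, then*
$$
\inf_{\hat\beta}\sup_{\Xi(s,h,r)}\mathbb P(\|\hat\beta-\beta\|_2>\epsilon)\ge\frac12 .
$$

**Theorem 3** (Matching upper bound). *There is a constant $L$ such that, under $\mathsf S(L)$, one of Algorithms 1 and 2 satisfies (2). Under $\mathsf T(L)$, the target-only version of one of them satisfies (2).*

**Remark 1.** Taking $h$ very large shows that $\mathsf T$ is necessary and sufficient for a single dataset. For example, a fixed small accuracy requires $n_0\asymp s+(s\log p)/r$. This parallels sparse linear regression at high signal-to-noise ratio (Wainwright, 2009).

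**Remark 2.** Extra digits help with the $\ell_0$-sparse part but not with the $\ell_1$-bounded contrast, since $b$ does not appear in $\Gamma_0$. Even as $r\to\infty$, a target with $\log p\le n_0\le cs$ leaves an error of order at least $1\wedge h\sqrt{(\log p)/n_0}$. This is the order of the Gelfand width of the $\ell_1$-ball (Garnaev and Gluskin, 1984). It does not follow from that result, because here the contrast is fixed before the design is drawn. The contrasts also limit an informative source observation to about $\log(e+\Gamma)$ useful digits, however large its count.

### 3.3 The minimax rate and its freezing transition

Let $\Psi$ be the inverse function of $J$, with $\Psi(t)=\infty$ for $t\ge1$. Let $\epsilon_h$ solve $n_0\epsilon^2J(\epsilon)=h^2\log p$, and define
$$
\epsilon_*=\Psi\Big(\frac{s\log p}{N}\Big)+\Psi\Big(\frac{s\log p}{n_0}\Big)\wedge\epsilon_h\wedge h .
$$

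**Corollary 1** (Minimax rate). *Suppose that $r^2\le A'\log(1/\epsilon_*)$ and that $\epsilon_*$ is below a small constant. Then, with constants that also depend on $A'$, the minimax rate over $\Xi(s,h,r)$ is $\epsilon_*$. It is attained by Algorithm 1 or its target-only version. Moreover, as $t\to0$,*
$$
\begin{aligned}
\Psi(t)^2&\asymp t\,e^{-r^2/2}&&\text{if } r\le\sqrt{2\log(1/t)},\\
\Psi(t)^2&=\exp\big\{-(1+o(1))\,r\sqrt{2\log(1/t)}\big\}&&\text{if } r>\sqrt{2\log(1/t)}.
\end{aligned}\tag{3}
$$

**Remark 3.** For bounded $r$ we have $J(\epsilon)\asymp\epsilon^2$, and $\epsilon_*$ is the rate (1). In the first line of (3), each observation is worth its Fisher information $e^{r^2/2}$. In the second line, that expectation is dominated by observations too rare to determine $s$ coefficients. The same mechanism causes freezing in the random energy model (Derrida, 1981).

**Remark 4.** In the frozen phase, when $z$ and $r-z$ are large, Lemma 1 shows that $\Psi(s\log p/N)^2$ decreases locally like $N^{-(1+o(1))r/z}$, with $r/z>1$. The gain from transfer can therefore exceed the factor $N/n_0$ that (1) allows. The sources must also be closer. Transfer improves the rate in Corollary 1 only if $h\ll\sqrt s\,\Psi(s\log p/n_0)$. For large $r$ this is much stricter than the condition $h\ll s\sqrt{(\log p)/n_0}$ of Tian and Feng.

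## 4 An Example in Which Pooling Fails

Call an estimator a *pooling estimator* if it is unchanged when the $Kn$ source observations are permuted across sources. It may use the target in any way. The $\mathcal A$-Trans-GLM algorithm of Tian and Feng, with $\mathcal A=\{1,\dots,K\}$, is a pooling estimator for any fixed penalty parameters.

Let $n\to\infty$ through perfect squares, and set
$$
n_0=s=n,\qquad K=\sqrt n,\qquad p=n^4,\qquad r=2\sqrt{\log n},\qquad h=n^{-3/4}. \tag{4}
$$

**Theorem 4** (Lower bound for pooling). *Under (4), the minimax rate is $n^{-1+o(1)}$ and Algorithm 1 attains it. Every pooling estimator satisfies*
$$
\sup_{\Xi(s,h,r)}\mathbb P\big(\|\hat\beta-\beta\|_2\ge\tfrac14n^{-11/12}\big)\to1,
$$
*even if it is known that $\Sigma^{(k)}=I$ for all $k$.*

Once the source labels are lost, the differences among sources act as noise in the log-mean. This noise removes the precision of the large counts. The table summarizes the example, omitting factors $n^{o(1)}$.

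| Benchmark | $\ell_2$-error |
|---|---|
| Target alone | not consistent (Remark 1) |
| Formula (1) | $n^{-1/4}$ |
| Any pooling estimator | at least $n^{-11/12}$ |
| Minimax rate | $n^{-1}$ |
| Formula (1) with sample sizes multiplied by $e^{r^2/2}$ | $n^{-9/8}$, unattainable |

## 5 Discussions

We have determined how far the rate of Tian and Feng improves for Poisson regression when the variance is unbounded. Reaching the limit requires, in general, knowing which source each observation came from.

Several questions remain open. The upper bounds use $K\le s$ only to obtain inequality (S.3), and the lower bound does not use it. We have not determined the rate for $K\gg s$ or for sources much smaller than the target. The algorithms take $h$ and $\epsilon$ as inputs, and we have not studied adaptation or numerical performance. Algorithm 2 takes exponential time, and we do not know whether an efficient method can gain its factor $B\le\log p$ in sample size. The exponent $11/12$ in Theorem 4 is not claimed to be sharp.

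# Supplementary Materials

The upper bounds follow the small-ball method of Mendelson (2015). The lower bound counts information per observation, as in Price and Woodruff (2011). It uses a sum of sparse codewords at geometric scales, a device also found in Do Ba et al. (2010). Here the sparsity grows as the scale decreases, which lets a vector in the $\ell_1$-ball act as noise at every resolution.

For an observation from dataset $k$, write $Z=x^Tw^{(k)}/r_k$, $\gamma_k=\Sigma^{(k)}w^{(k)}/r_k$ and $x=Z\gamma_k+x^\perp$. Then $\|\gamma_k\|_2^2\le\kappa$. The vector $x^\perp$ is centered Gaussian, has covariance at most $\kappa I$, and is independent of $(Z,y)$.

We use the following standard facts.

- **Symmetrization and contraction** (Ledoux and Talagrand, 1991, Lemma 6.3 and Theorem 4.12). Let $(f_i,\xi_i,x_i)$ be independent, where $f_i$ is $\xi_i$-Lipschitz and $f_i(0)=0$. For independent signs $\sigma_i$ and any fixed set of arrays $(v_i)$,
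$$
\mathbb E\sup\Big|\sum_i\{f_i(x_i^Tv_i)-\mathbb Ef_i(x_i^Tv_i)\}\Big|\le4\,\mathbb E\sup\Big|\sum_i\sigma_i\xi_ix_i^Tv_i\Big|.
$$
- **Packing** (Massart, 2007, Lemma 4.10). For $1\le d\le p^{1/3}$, a block of $\lfloor\sqrt p\rfloor$ coordinates supports a set $\mathcal P_d$ of $d$-sparse unit vectors with pairwise distances at least $1/2$ and $\log|\mathcal P_d|\ge c_0d\log p$.
- **Maurey's covering bound.** The set $R\mathbb B_1$ is covered by $(2p+1)^{\lceil R^2/\rho^2\rceil}$ Euclidean balls of radius $\rho$, and by one ball if $R\le\rho$.
- **Maximum entropy.** An integer variable with variance $v$ has entropy at most $\frac12\log\{2\pi e(v+1/12)\}$. A nonnegative integer variable with mean $\mu$ has entropy at most $1+\log(1+\mu)$.

## S.1 Some lemmas

**Lemma 1.** *Let $0<\epsilon\le1$.*

*(i) $J=\bar\Phi(z)+\epsilon^2e^{r^2/2}\bar\Phi(r-z)$. If $z\ge r$, then $\frac12\le J/(\epsilon^2e^{r^2/2})\le1$. If $z\le r$, then $J\asymp\phi(z)\{(1+z)^{-1}+(1+r-z)^{-1}\}$.*

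*(ii) $d\log J/d\log\epsilon=2\{1-\bar\Phi(z)/J\}\in[c/b,\,2]$.*

*(iii) $\mathbb E\log(1\vee\epsilon^2e^{rZ})\le CbJ$.*

*(iv) $\mathbb E[1\wedge\epsilon^2e^{r'Z}]\ge J/2$ for all $r'\ge r$.*

*(v) For $\eta\in(0,1)$, replacing $\epsilon$ by $\eta\epsilon$ multiplies each of $m_0,m,\Gamma_0,B_0,B$ by at least a constant $c_\eta>0$.*

**Lemma 2.** *Let $y\sim\mathrm{Poisson}(\mu)$, $Y=y\wedge T$ and $a=\mu\{1\wedge T/(y+1)\}$. Then*
$$
\mathbb Ea=\mathbb EY\ge\tfrac12(\mu\wedge T),\qquad\mathbb E(a-Y)^2\le\mathbb EY,\qquad\mathbb Ea^2\le4T\,\mathbb EY .
$$

**Lemma 3.** *Let $q:\mathbb R\to[0,1]$ be nondecreasing with $\mathbb Eq(Z)>0$. Let $\tilde{\mathbb P}$ be the law of $x$ reweighted by $q(Z)/\mathbb Eq(Z)$. For all $v\ne0$ and $t>0$,*
$$
\tilde{\mathbb P}(|x^Tv|\le t)\le Ct/\|v\|_2,\qquad\tilde{\mathbb E}Z^2\le4\log\{2/\mathbb Eq(Z)\}.
$$

For the next lemma, let $T=\lceil\epsilon^{-2}\rceil$. Define $a_i$ and $Y_i$ as in Lemma 2, using the true conditional mean of $y_i$. Put $\varphi(u)=u^2\wedge\epsilon|u|$ and $\xi_i=\epsilon a_i+|a_i-Y_i|$. With sums over dataset $k$, define
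$$
M_k=\frac1T\sum_i\mathbb EY_i,\qquad G_k(v)=\sum_i\Big\{\frac{a_i}3\varphi(x_i^Tv)+(a_i-Y_i)x_i^Tv\Big\},\qquad g_k=\sum_i\sigma_i\xi_ix_i .
$$
The $i$-th summand of $G_k$ is a $\xi_i$-Lipschitz function of $x_i^Tv$.

**Lemma 4.** *Suppose $NJ\ge1$. Then $M_0\ge m_0/8$, $M_k\ge m/8$ for $k\ge1$, and*
$$
\mathcal L_T^{(k)}(w^{(k)}+v)-\mathcal L_T^{(k)}(w^{(k)})\ge G_k(v),\qquad\mathbb EG_k(v)\ge cM_k\big(\|v\|_2/\epsilon-\tfrac14\big)_+ .
$$
*For any set $\mathcal K$ of datasets and any fixed set of at most $2p$ unit vectors $u_j$,*
$$
\mathbb E\max_j\Big|u_j^T\sum_{k\in\mathcal K}g_k\Big|\le\frac C\epsilon\Big(\log p\sum_{k\in\mathcal K}M_k\Big)^{1/2}.
$$

The last two lemmas concern one dataset $(X,y)$ of size $n'$ with covariance $I$ and coefficient $re_1+\theta+\nu$. Here $\theta$, $\nu$ and $X$ are independent, and $\theta$ takes finitely many values. Both $\theta$ and $\nu$ vanish in the first coordinate, and $\|\theta+\nu\|_2\le\epsilon\le1$ almost surely. Put
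$$
\mu_i=e^{rx_{i1}},\qquad\mathcal I=\{i:\epsilon^2\mu_i\ge1\},\qquad l=|\mathcal I|,\qquad W=\tfrac12\sum_{i\in\mathcal I}\log(\epsilon^2\mu_i).
$$
Then $\mathbb El\le n'J$, and Lemma 1(iii) gives $\mathbb EW\le Cn'Jb$. The mutual information below is computed with the first column of $X$ held fixed.

**Lemma 5.** *Let $\nu'$ be an independent copy of $\nu$. Then*
$$
I(\theta;y\mid X)\le C\sum_i(1\wedge\epsilon^2\mu_i)+\log\mathcal E,\qquad\mathcal E=\mathbb E_{\nu,\nu'}\prod_{i\in\mathcal I}\frac{\epsilon}{\mu_i^{-1/2}\vee\|\nu-\nu'\|_2}.
$$

For $0<\tau\le\epsilon$ and integers $d\ge1$, $j_*\ge0$ with $d'=4^{j_*}d\le p^{1/3}$, let $\Pi(\tau,d,d')$ be the law of
$$
\nu=\tau\sum_{j=0}^{j_*}4^{-j}\omega_j+\tau4^{-j_*}\omega .
$$
Here $\omega_j$ is uniform on $\mathcal P_{4^jd}$ and $\omega$ is uniform on the Euclidean unit ball of $d'$ coordinates. These vectors are independent and lie in disjoint blocks. Summing geometric series gives
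$$
\|\nu\|_2\le2\tau,\qquad\|\nu\|_1\le2\tau\sqrt d,\qquad\|\nu\|_0\le7d'/3 .
$$

**Lemma 6.** *Let $\nu\sim\Pi(\tau,d,d')$ and $n'J\le d\log p$. There is a nonnegative function $U$ of the first column of $X$, with $\mathbb EU\le Cn'J\log(e\epsilon/\tau)$, such that $I(\theta;y\mid X)\le U$ on the event*
$$
\mathcal G=\{l\le d'/2\}\cup\{W\le c_0d'\log p\}.
$$

## S.2 Proof of lemmas

### S.2.1 Proof of Lemma 1

Splitting the expectation at $Z=z$ gives the formula in (i). The bounds follow from $J\le\epsilon^2e^{r^2/2}$, from $\bar\Phi(t)\asymp\phi(t)/(1+t)$ for $t\ge0$, and from the identity $\epsilon^2e^{r^2/2}\phi(r-z)=\phi(z)$.

Differentiating under the expectation gives the equality in (ii). By (i), its right side is at least $1$ if $z\ge r$, and is of order $(1+z)/(2+r)\ge1/(2b)$ if $z\le r$.

For (iii), the left side is $r\int_z^\infty\bar\Phi(t)\,dt\le Cr\bar\Phi(z)/(1+z)$. For (iv), the event $\{Z\ge0\}$ contributes at least half of $J$, and on it the integrand increases with $r$.

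For (v), we have $J(\eta\epsilon)\ge\eta^2J(\epsilon)$, so $\Gamma_0$ and $\Gamma$ are multiplied by at least $\eta^4$. Also $z$ increases by at most $2\log(1/\eta)$, and $\log(e+\eta^4\Gamma)\ge\eta^4\log(e+\Gamma)$ by concavity. ∎

### S.2.2 Proof of Lemma 2

Let $y$ be the value at time $1$ of a Poisson process of rate $\mu$. Let $S$ be the minimum of $1$ and the $T$-th arrival time. The value of the process at time $S$ is $Y$. Optional stopping gives $\mathbb EY=\mathbb E\mu S$ and $\mathbb E(Y-\mu S)^2=\mathbb EY$.

Given $y$, the arrivals in $[0,1]$ are uniform order statistics, so $\mathbb E[\mu S\mid y]=a$. Hence $\mathbb Ea=\mathbb EY$, and Jensen's inequality gives $\mathbb E(a-Y)^2\le\mathbb EY$. It follows that $\mathbb Ea^2\le2\mathbb EY^2+2\mathbb EY\le4T\mathbb EY$.

If $\mu\le T$, then $Y\ge y-y^2/(4T)$ yields $\mathbb EY\ge\mu/2$. The case $\mu>T$ follows because $\mathbb EY$ increases with $\mu$. ∎

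### S.2.3 Proof of Lemma 3

Under $\tilde{\mathbb P}$ we have $x^Tv=a_1Z+a_2Z'$, where $Z'$ is standard normal and independent of $Z$, and $a_1^2+a_2^2\ge\|v\|_2^2/\kappa$. If $|a_2|\ge|a_1|$, the first claim follows by conditioning on $Z$.

Otherwise we may assume $t\le|a_1|$. Given $Z'$, the event confines $Z$ to an interval of length $2t/|a_1|$ inside $[-|Z'|-1,|Z'|+1]$. Since $\mathbb Eq(Z)\ge q(u)\bar\Phi(u)$, the density of $Z$ under $\tilde{\mathbb P}$ is at most $\phi(u)/\bar\Phi(u)\le C(1+|u|)$. Averaging over $Z'$ proves the first claim.

The second follows from $\tilde{\mathbb E}Z^2\le4\log\tilde{\mathbb E}e^{Z^2/4}$ and $\mathbb Ee^{Z^2/4}=\sqrt2$. ∎

### S.2.4 Proof of Lemma 4

The bounds on $M_k$ follow from Lemma 2, Lemma 1(iv) and $1\le T\epsilon^2\le2$. With $u_i=x_i^Tv$,
$$
\mathcal L_T^{(k)}(w^{(k)}+v)-\mathcal L_T^{(k)}(w^{(k)})=\sum_ia_i(e^{u_i}-1-u_i)+\sum_i(a_i-Y_i)u_i. \tag{S.1}
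$$
This is at least $G_k(v)$, because $e^u-1-u\ge(u^2\wedge|u|)/3$.

Apply Lemma 3 with $q(Z)=\mathbb E[Y\mid Z]/T$. Lemma 2 gives $\mathbb EG_k(v)=\frac13TM_k\tilde{\mathbb E}\varphi(x^Tv)$. With $\tilde{\mathbb P}$-probability at least $1/2$ we have $|x^Tv|\ge c\|v\|_2$, so $\mathbb EG_k(v)\ge cTM_k\varphi(\|v\|_2)$. Now use $t^2\wedge t\ge(t-1/4)_+$.

For the last claim, Lemma 2 gives $\mathbb E[\xi^2\mid Z]\le18Tq(Z)$. Split each $x_i$ as $Z_i\gamma_k+x_i^\perp$. Given all $(Z_i,y_i,\sigma_i)$, the variable $\sum_i\sigma_i\xi_iu_j^Tx_i^\perp$ is centered Gaussian with variance at most $\kappa\sum_i\xi_i^2$. Its maximum absolute value over $j$ therefore has the required mean.

The remaining vector has expected squared Euclidean norm at most $\kappa\sum_i\mathbb E\xi_i^2Z_i^2$. By Lemma 3 this is at most $CT\log p\sum_{k\in\mathcal K}M_k$, since $\mathbb Eq(Z)\ge J/8\ge p^{-A}/8$. ∎

### S.2.5 Proof of Lemma 5

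Let $u_i=x_i^T(\theta+\nu)$. Given $(\theta,\nu)$, these variables are independent centered Gaussians with variance at most $\epsilon^2$. Comparison with the law $\mathrm{Poisson}(\mu_i)$ gives
$$
I(\theta;y_{\mathcal I^c}\mid X,y_{\mathcal I})\le\sum_{i\notin\mathcal I}\mu_i\,\mathbb E(u_ie^{u_i}-e^{u_i}+1)\le C\sum_{i\notin\mathcal I}\epsilon^2\mu_i .
$$
By the chain rule, it remains to bound $H(y_{\mathcal I}\mid X)-H(y_{\mathcal I}\mid X,\theta)$.

For $i\in\mathcal I$, the variance of $y_i$ is at most $C\mu_i+C\epsilon^2\mu_i^2\le C'\epsilon^2\mu_i^2$, and $\epsilon\mu_i\ge1$. Hence
$$
H(y_{\mathcal I}\mid X)\le\sum_{i\in\mathcal I}\log(C\epsilon\mu_i).
$$

Generate $y'$ from the same $X$ and $\theta$, with $\nu'$ in place of $\nu$ and independent Poisson noise. By Jensen's inequality,
$$
H(y_{\mathcal I}\mid X,\theta)\ge-\log\mathbb P(y_{\mathcal I}=y'_{\mathcal I}).
$$
Given $(\theta,\nu,\nu')$, the events $\{y_i=y_i'\}$ are independent. We bound the probability of one of them and drop the index.

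A $\mathrm{Poisson}(\lambda)$ law has no atom larger than $\lambda^{-1/2}$. Its Hellinger affinity with $\mathrm{Poisson}(\lambda')$ is $\exp\{-(\sqrt\lambda-\sqrt{\lambda'})^2/2\}$. Two independent variables with these laws therefore agree with probability at most $(\lambda\lambda')^{-1/4}$ times the affinity.

Take $\lambda=\mu e^u$ and $\lambda'=\mu e^{u'}$, where $u'=x^T(\theta+\nu')$. Put $\bar u=(u+u')/2$ and $D=u-u'$. Since $(\sqrt\lambda-\sqrt{\lambda'})^2\ge\mu e^{\bar u}D^2/4$, the probability of agreement given $x$ is at most
$$
\frac{8\mu^{-1/2}e^{3|\bar u|/2}}{1+\mu D^2}.
$$
Its mean is at most $C\mu^{-1/2}$. If $\sigma=\|\nu-\nu'\|_2>0$, write $D=\sigma Z'$. The pair $(\bar u,Z')$ is centered Gaussian with variances at most one, so $\mathbb E[e^{3|\bar u|/2}\mid Z']\le Ce^{3|Z'|/2}$. As $e^{3|t|/2}\phi(t)$ is bounded, the mean is also at most
$$
C\mu^{-1/2}\int\frac{dt}{1+\mu\sigma^2t^2}\le\frac{C'}{\mu\sigma}.
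$$
Thus $\mathbb P(y_i=y_i'\mid\theta,\nu,\nu')\le C/\{\mu_i(\mu_i^{-1/2}\vee\sigma)\}$. The difference of the two entropies is at most $Cl+\log\mathcal E$, which proves the lemma. ∎

### S.2.6 Proof of Lemma 6

If $l=0$, then $\mathcal E=1$. Suppose $l\ge1$ and put $R=c_0d\log p\ge2$. We split $\mathcal E$ according to the first level $j$ at which $\omega_j\ne\omega_j'$. On that event, $\|\nu-\nu'\|_2\ge\tau4^{-j}/2$.

Level $j=0$ contributes at most $(2\epsilon/\tau)^l$. A level $j\ge1$ requires agreement at level $j-1$, so it contributes at most $(8\epsilon/\tau)^lt^le^{-Rt}$ with $t=4^{j-1}$.

All levels agree with probability at most $e^{-c_0d'\log p}$. The product in $\mathcal E$ never exceeds $e^W$, so this event contributes at most $1$ when $W\le c_0d'\log p$. Suppose instead that $l\le d'/2$. Then $\mathbb P(\|\omega-\omega'\|_2\le u)\le u^{d'}$ gives $\mathbb E\|\omega-\omega'\|_2^{-l}\le2$. The contribution is then at most $2(\epsilon/\tau)^lt^le^{-Rt}$ with $t=4^{j_*}$.

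We have $t^le^{-Rt/2}\le(l/R)^l$ and $\sum_{j\ge0}e^{-4^jR/2}\le1/2$. On $\mathcal G$, therefore,
$$
\mathcal E\le(8\epsilon/\tau)^l\{2+(l/R)^l\},\qquad\log\mathcal E\le l\log(24\epsilon/\tau)+l^2/R .
$$
Let $U$ be the resulting bound in Lemma 5. Since $l$ is binomial with mean at most $n'J\le d\log p$, we have $\mathbb El^2/R\le Cn'J$. The bound on $\mathbb EU$ follows. ∎

## S.3 Proof of theorems

### S.3.1 Proof of Theorem 1

**Transferring step.** We show that the step with cap $T=\lceil\epsilon^{-2}\rceil$ gives
$$
\mathbb P(\tilde\beta-\beta\in\epsilon\mathbb B_2+2h\mathbb B_1)\ge0.95. \tag{S.2}
$$
By Lemma 1(v), the same then holds with $\eta_0\epsilon$ in place of $\epsilon$, after enlarging $L$. With $h=0$ and the target as the only source, (S.2) also proves the target-only claim.

The hypotheses imply $\mathsf S(L)$. Under $\mathsf S(L)$, the assumption $K\le s$ gives $m/\log p\ge1/B$. Also $\Gamma\ge\Gamma_0\ge L$ and $B\le\log(e+\Gamma)$. For $h>0$ and large $L$, it follows that
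$$
\frac{\epsilon^2m}{h^2\log p}\ge\frac\Gamma{1+B}\ge\sqrt{e+\Gamma}.
$$
Hence, for every $h\ge0$,
$$
h^2\log p\le\epsilon^2m\,\big(L^{-1/2}\wedge e^{-B/2}\big). \tag{S.3}
$$

Let $M=\sum_{k\ge1}M_k$, $\alpha_k=M_k/M$ and $\ell=\epsilon\sqrt{M/\log p}$. Fix $\eta\le1/12$, to be chosen below. For large $L$, Lemma 4 and (S.3) give
$$
\sqrt s\,\epsilon\le\eta^2\ell,\qquad h\le\eta^2\epsilon\sqrt{M_k/\log p}\le\eta^2\ell\quad\text{for all }k\ge1.
$$

Parametrize the feasible set by $u=w-\beta$ and $\Delta_k=\delta_k-(w^{(k)}-\beta)\in2h\mathbb B_1$, and put $v_k=u+\Delta_k$. Let $F$ be the objective minus its value at the truth. Define
$$
D=\frac{\sum_k\alpha_k\|v_k\|_2}{\epsilon}\vee\frac{\|u\|_1}{\eta\ell}.
$$
By contraction and Lemma 4,
$$
\mathbb E\sup_{D\le1}\Big|\sum_k(G_k-\mathbb EG_k)(v_k)\Big|\le4\eta\ell\,\mathbb E\Big\|\sum_kg_k\Big\|_\infty+8h\sum_k\mathbb E\|g_k\|_\infty\le C\eta M .
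$$
With probability at least $0.99$, the supremum is at most $C_1\eta M$, where $C_1$ does not depend on $\eta$.

Take $C_\lambda=8C_1$. The sum of the capped source counts has mean $TM$ and variance at most $T^2M$. For large $L$, Chebyshev's inequality gives $4C_1M\le\lambda\ell\le16C_1M$ with probability at least $0.99$.

Let $S$ be the support of $\beta$. If $D\le1$, then
$$
\|u_S\|_1\le\sqrt s\sum_k\alpha_k\|v_k\|_2+2h\le3\eta^2\ell .
$$
Also $\|\beta+u\|_1-\|\beta\|_1\ge\|u\|_1-2\|u_S\|_1$. On the two events above, Lemma 4 gives
$$
F\ge cM\Big(\frac{\sum_k\alpha_k\|v_k\|_2}\epsilon-\frac14\Big)_+-C_1\eta M+\lambda(\|u\|_1-6\eta^2\ell).
$$
If $\|u\|_1=\eta\ell$, this is at least $C_1\eta M>0$. If $\sum_k\alpha_k\|v_k\|_2=\epsilon$, it is at least $(3c/4-C_1\eta-96C_1\eta^2)M$, which is positive for small $\eta$.

Thus $F>0$ at every feasible point with $D=1$. Since $F$ is convex and vanishes at the truth, a minimizer exists and every minimizer has $D<1$. Some $k$ then has $\|v_k\|_2\le\epsilon$, which proves (S.2).

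**Debiasing step.** This part uses only $\Gamma_0\ge L$. Condition on the sources, and suppose that $\tilde\beta=\beta+\zeta+\Delta$ with $\|\zeta\|_2\le\eta_0\epsilon$ and $\|\Delta\|_1\le2h$. If $h\le\epsilon/4$, we are done. Otherwise $\Gamma_0\ge L\ge32$ gives $m_0\ge(L/2)(h/\epsilon)^2\log p$.

Write $\zeta=t_0\beta+\zeta^\perp$ with $\beta^T\Sigma^{(0)}\zeta^\perp=0$. Since $r_0\ge1$, we have $|t_0|\le\sqrt\kappa\,\eta_0\le1/2$ for small $\eta_0$. Hence $\beta^\circ=(\beta+\zeta)/(1+t_0)$ belongs to $\mathcal C$.

The vector $v^\circ=\beta^\circ-\beta=\zeta^\perp/(1+t_0)$ has norm at most $2\kappa\eta_0\epsilon<\epsilon$. In the target, $x^Tv^\circ$ is independent of $(Z,y)$. By (S.1) and Lemma 2,
$$
\mathbb E\big|\mathcal L_T^{(0)}(\beta^\circ)-\mathcal L_T^{(0)}(\beta)\big|\le C\eta_0^2M_0+C\eta_0\sqrt{M_0}\le C'\eta_0M_0 .
$$

Every $v\in\mathcal C-\beta$ with $\|v\|_2=\epsilon$ has the form $v^\circ+t\tilde\beta+\delta$ with $\|\delta\|_1\le8h$. Consequently $\|t\tilde\beta\|_2\le2\epsilon+8h$. Apply Lemma 4 to the coordinate vectors and the directions of $v^\circ$ and $\tilde\beta$. Since $\epsilon<4h$,
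$$
\mathbb E\sup_v|G_0(v)-\mathbb EG_0(v)|\le C\frac h\epsilon\sqrt{M_0\log p}\le\frac{C'M_0}{\sqrt L}.
$$
For these $v$ we also have $\mathbb EG_0(v)\ge cM_0$.

Choose $\eta_0$ small and then $L$ large. With probability at least $0.98$, the loss at $\beta^\circ$ is smaller than the loss at every point of $\mathcal C$ at distance $\epsilon$ from $\beta$. Convexity then gives $\|\hat\beta-\beta\|_2<\epsilon$. ∎

### S.3.2 Proof of Theorem 2

We show that, for $\epsilon\le1$, the failure of both conditions forces an error of at least $\epsilon/8$ with probability at least $1/2$. Applying this at $9\epsilon$ and using Lemma 1(v) proves the theorem with a smaller $c$.

All covariances are $I$. Every coefficient has first coordinate $r$, so every $r_k\ge r$. The target coefficient is
$$
\beta=re_1+\theta+\nu_0 .
$$
Here $\theta$ is uniform on $(\epsilon/2)\mathcal P_{d_0}$ in a block of its own, and $\nu_0\sim\Pi(\tau,d,d')$. We will choose $d_0,d\le s/4$ and $\tau\le\epsilon/4$. We take $d'$ to be the largest number of the form $4^jd$ not exceeding $s/4$. Then $d'>s/16$, $\|\theta+\nu_0\|_2\le\epsilon$, and
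$$
\|\beta\|_0\le1+s/4+7s/12\le s .
$$
Only $O(\log p)$ blocks are needed, so they fit into the last $p-1$ coordinates.

Since $\mathsf T(c)$ fails, either $m_0b<cs\log p$ or $m_0<cs$. For small $c$, Markov's inequality applied to $W$ or to $l$ shows that the target satisfies $\mathcal G$ with probability at least $0.99$.

An estimate within distance less than $\epsilon/8$ of $\beta$ determines $\theta$. It is therefore enough to establish the following claim: on an event of probability at least $0.98$ determined by the first columns, the information about $\theta$ in all the data is at most a nonnegative variable $U$ with
$$
\mathbb EU\le Cc\,d_0\log p. \tag{S.4}
$$
Indeed, with probability at least $0.97$ the information is then at most $100Cc\,d_0\log p$. Since $\log|\mathcal P_{d_0}|\ge c_0d_0\log p$, Fano's inequality gives a conditional error probability of at least $0.9$ for small $c$ and large $p$.

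Because $\mathsf S(c)$ fails, one of three cases holds.

*Case 1: $\Gamma_0<c$.* Give every source the coefficient $re_1$, so that the sources carry no information. Take
$$
d_0=d=\lfloor(h/\epsilon)^2\wedge(s/4)\rfloor\ge1,\qquad\tau=\epsilon/4 .
$$
The contrasts have $\ell_1$-norm at most $\epsilon\sqrt d\le h$. The inequalities $\Gamma_0<c$ and $m_0<cs\log p$ give $m_0\le8cd\log p$. Lemma 6 yields (S.4).

*Case 2: $KmB_0<cs\log p$.* Give every source the coefficient $\beta$, and regard all observations as one dataset of size $N\le2Kn$. Take $d_0=d=\lfloor s/4\rfloor$ and $\tau=\epsilon/4$. Since $NJB_0<2cs\log p$, this dataset satisfies $\mathcal G$ with probability at least $0.99$, by the argument used for the target. Also $NJ\le16cd\log p$. Lemma 6 yields (S.4).

*Case 3: $Km\log(e+\Gamma)<cs\log p$.* Here $h>0$. Take
$$
d_0=\lfloor s/4\rfloor,\qquad d=\lceil m/\log p\rceil\le s/4,\qquad\tau=\frac\epsilon4\wedge\frac h{4\sqrt d}.
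$$
Give source $k$ the coefficient $re_1+\theta+\nu_k$. The $\nu_k\sim\Pi(\tau,d,d'')$ are independent of each other and of $(\theta,\nu_0)$, and $d''$ is the largest number of the form $4^jd$ not exceeding $p^{1/3}$. The contrasts satisfy $\|\nu_k-\nu_0\|_1\le4\tau\sqrt d\le h$.

The sum of the counts $l$ over the sources has mean at most $Km\le cs\log p$. With probability at least $0.99$, it is at most $s\log p\le d''/2$, and then every source satisfies $\mathcal G$.

The datasets are independent given $\theta$, so their total information is at most the sum of their individual informations. We have $m_0\le m\le d\log p$ and $\epsilon/\tau\le4(1+\sqrt\Gamma)$. Summing Lemma 6 over the $K+1$ datasets gives $\mathbb EU\le CKm\log(e+\Gamma)$, which is (S.4). ∎

### S.3.3 Proof of Theorem 3

It suffices to obtain (S.2) under $\mathsf S(L)$. The rescaling of $\epsilon$, the debiasing step and the target-only claim then follow as in Section S.3.1.

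Let $B_*\ge4$ be a large constant. If $B\le B_*$, then $Km\ge(L/B_*)s\log p$, and the transferring step of Algorithm 1 gives (S.2). Suppose $B>B_*$, and use Algorithm 2 with
$$
\rho=\epsilon e^{-B/4},\qquad T=\lceil\rho^{-2}\rceil .
$$
By (S.3), $h^2\log p\le\rho^2m$. Call an observation *retained* if $y\ge T$. In this proof, $M_k$ denotes the expected number of retained observations in source $k$, and $M=\sum_kM_k$.

**Retained counts are frequent and accurate.** Since $4<B\le b$, we have $B/2+1\le r/(1+z)$ and $1+z\le r/3$. Hence
$$
z_k:=\frac{\log T}{r_k}\le z+\frac1{1+z}\le\frac{r_k}3 .
$$
Let $\mu=e^{r_kZ}$. A Poisson variable with mean at least $T$ is at least $T$ with probability at least $1/2$. Together with Lemma 1(i), this gives
$$
\mathbb P(y\ge T)\ge\tfrac12\bar\Phi(z_k)\ge cJ,\qquad\mathbb E[1\wedge\mu/T]\le C\bar\Phi(z_k).
$$
In particular, $M_k\ge cm$ and $M\ge cKm\ge cLs$.

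For fixed $\mu\le T$,
$$
\mathbb E\big[|\log(y/\mu)|;\,y\ge T\big]\le\mathbb E\Big[\frac{y-\mu}\mu;\,y\ge T\Big]=\mathbb P(y=T-1)=\frac{\mu\,\mathbb P(y=T-2)}{T-1}\le\frac{C\mu}{T^{3/2}}.
$$
For fixed $\mu>T$, the inequality $|\log(y/\mu)|\le|y-\mu|/\sqrt{y\mu}$ bounds the left side by $T^{-1/2}$. Averaging over $\mu$ shows that the objective of Algorithm 2 at the truth has mean at most $C\rho M$.

**Basic inequality.** With $u$ and $\Delta_k$ as in Section S.3.1, define
$$
Q(u,\Delta)=\sum_k\ \sum_{i\text{ retained in source }k}|x_i^T(u+\Delta_k)| .
$$
By the triangle inequality and Markov's inequality, the minimizer has $Q\le C\rho M$ with probability at least $0.99$. If its $u$ lies outside $\epsilon\mathbb B_2+2h\mathbb B_1$, scaling $(u,\Delta)$ down produces a point of
$$
\mathcal V=\{(u,\Delta):\ \|u\|_0\le2s,\ \mathrm{dist}_2(u,2h\mathbb B_1)=\epsilon,\ \Delta_k\in2h\mathbb B_1\text{ for all }k\}
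$$
with $Q\le C\rho M$. We show that such a point is unlikely to exist. On $\mathcal V$ we have $\|u+\Delta_k\|_2\ge\epsilon$ for every $k$.

**Discretization.** The predictor of a retained observation has the law $\tilde{\mathbb P}$ of Lemma 3, with $q(Z)=\mathbb P(y\ge T\mid Z)$. Since $\mathbb Eq(Z)\ge cJ\ge c/N$, we have $\tilde{\mathbb E}|Z|\le C\sqrt{\log p}$ and $\tilde{\mathbb E}\|x\|_2\le C\sqrt p$.

On $\mathcal V$, $\|u\|_2\le\epsilon+2h\le3\epsilon\sqrt N$. Also $\rho\ge\epsilon p^{-1/4}$. The set of possible $u$ therefore contains a $(\rho/\sqrt p)$-net of size at most $e^{Cs\log p}$. The largest change in $Q$ caused by moving $u$ to the net has mean at most $C\rho M$.

For each $k$, partition $2h\mathbb B_1$ into cells of Euclidean diameter at most $2\rho$ on which $\gamma_k^T\Delta_k$ varies by at most $\rho/\sqrt{\log p}$. Maurey's bound requires at most $\exp(Ch^2\rho^{-2}\log p)\le e^{Cm}$ balls. Each is cut into at most $\lceil4\sqrt{\kappa m}\rceil\le e^{16\kappa m}$ slices. Thus $e^{Cm}$ cells suffice.

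Let $\delta$ range over differences of two points in the same cell. Splitting $x=Z\gamma_k+x^\perp$ and applying contraction to the second part gives
$$
\mathbb E\sup_\delta\sum_{i\text{ retained in source }k}|x_i^T\delta|\le C\rho M_k+Ch\sqrt{M_k\log p}\le C'\rho M_k .
$$
Choose one point in each cell. We obtain a deterministic subset of $\mathcal V$ with at most $\exp(Cs\log p+CKm)$ points. With probability at least $0.99$, the minimum of $Q$ over this subset exceeds $\inf_{\mathcal V}Q$ by at most $C\rho M$.

**Small-ball bound.** With probability at least $0.99$, the number $M'$ of retained observations is at least $M/2$. Condition on their indices, which leaves their predictors independent.

At a fixed point of $\mathcal V$, Lemma 3 shows that each term of $Q$ is below $t=\epsilon e^{-B/8}$ with probability at most $Ce^{-B/8}$. For large $B_*$,
$$
\mathbb P(Q<tM'/2)\le2^{M'}(Ce^{-B/8})^{M'/2}\le e^{-BM/64}.
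$$
We have $BM\ge cLs\log p$ and $BM\ge cB_*Km$. For large $L$ and $B_*$, the union bound over the finite subset is therefore at most $0.01$.

On all these events,
$$
\inf_{\mathcal V}Q\ge(e^{B/8}/4-C)\rho M .
$$
For large $B_*$ this exceeds the bound in the basic inequality, which proves (S.2). ∎

### S.3.4 Proof of Theorem 4

Under (4), Lemma 1(i) gives $J(n^{-a})=n^{-a^2/2+o(1)}$ for $0<a<2$. Hence both $\Psi(s\log p/N)$ and $\epsilon_h$ equal $n^{-1+o(1)}$, while $\Psi(s\log p/n_0)=\infty$. Corollary 1 gives the first claim.

For the second, let $\epsilon=n^{-11/12}$ and let $\theta$ be uniform on $\epsilon\mathcal P_{s-1}$, supported off the first coordinate. Take
$$
\beta=re_1+\theta,\qquad w^{(k)}=\beta+(hk/K)e_1 .
$$
A pooling estimator is unaffected by a uniformly random permutation of the source observations. By Fano's inequality, it suffices to show that the target and the permuted sample carry information $o(n)$ about $\theta$.

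**Reduction to one observation.** The hidden source labels are uniform over the assignments that use each label $n$ times. Under independent uniform labels, this vector of label counts is the most likely of at most $(N+1)^K$ vectors. The Kullback–Leibler divergence of the first label law from the second is therefore at most $K\log(N+1)$.

By data processing, the same bound holds for the divergence of the law of $y$ given $(X,\theta)$ from the product of its marginals. Consequently,
$$
H(y\mid X,\theta)\ge\sum_iH(y_i\mid x_i,\theta)-K\log(N+1).
$$
Also $H(y\mid X)\le\sum_iH(y_i\mid x_{i1})$. The information in the permuted sample is thus at most
$$
Kn\,I(u;y\mid Z)+K\log(N+1).
$$
In this expression $Z$, $u\sim\mathcal N(0,\epsilon^2)$ and a uniform label $V\in\{1,\dots,K\}$ are independent, and
$$
y\sim\mathrm{Poisson}\{\exp(rZ+u+V\Delta)\},\qquad\Delta=hZ/K .
$$
We bound the information in three ranges of $Z$. Put $z_1=\frac56\sqrt{\log n}$ and $z_2=\frac76\sqrt{\log n}$.

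**The range $Z\le z_1$.** Revealing $V$ bounds the conditional information by $C\epsilon^2e^{rZ}$. The contribution is at most
$$
C\epsilon^2e^{r^2/2}\bar\Phi(r-z_1)\le C\epsilon^2e^{rz_1-z_1^2/2}=Cn^{-37/72}.
$$

**The range $z_1<Z\le z_2$.** Fix $Z$. Let $j=\lfloor u/\Delta\rfloor$, $V'=V+j$ and $D=1+\epsilon/\Delta$, so that $\mathbb Ej^2\le D^2$.

Compare the law of $V'$ with the law on the integers proportional to $\exp\{-\mathrm{dist}(\cdot,[1,K])/D\}$, whose normalizing constant is at most $K+2D$. Given $j$, the distance of $V'$ from $[1,K]$ is at most $|j|$, and it is nonzero with probability at most $|j|/K$. Therefore
$$
I(u;V')=H(V')-\log K\le\log(1+2D/K)+D/K\le Cn^{-1/6}.
$$
The log-mean of $y$ is within $\Delta$ of $rZ+V'\Delta$. Comparison with the corresponding Poisson law gives
$$
I(u;y\mid V')\le Ce^{rZ}\Delta^2\le Cn^{7/3}n^{-5/2}\log n=Cn^{-1/6}\log n .
$$
Since $I(u;y)\le I(u;V')+I(u;y\mid V')$ and $\bar\Phi(z_1)\le n^{-25/72}$, this range contributes at most $n^{-37/72+o(1)}$.

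**The range $Z>z_2$.** The conditional entropy of $y$ is at most $CrZ$. The contribution is at most $Cr\phi(z_2)=n^{-49/72+o(1)}$.

The sources thus carry information at most $n^{3/2-37/72+o(1)}+K\log(N+1)=o(n)$. For a target observation, use the first bound when $Z\le z_1$ and the entropy bound otherwise. This gives $n^{-25/72+o(1)}$ per observation, so the target also carries $o(n)$. Distinct values of $\theta$ are at least $\epsilon/2$ apart, and the claim follows. ∎

## S.4 Proof of Corollary 1

For $\epsilon\le\sqrt{\epsilon_*}$ we have $1\le B\le B_0\le b\le1+A'$. By Lemma 1(ii), there is a constant $c'>0$ such that
$$
J(R\epsilon)\ge R^{c'}J(\epsilon)\quad\text{whenever }R\ge1\text{ and }R\epsilon\le\sqrt{\epsilon_*}.
$$
Fix a large constant $R$, and let $\epsilon_*\le R^{-2}$.

Take $\epsilon=R\epsilon_*$. If the minimum in $\epsilon_*$ equals $\Psi(s\log p/n_0)$, then $m_0\ge R^{c'}s\log p$. Otherwise $\Gamma_0\ge R^2$ and $Km\ge NJ/2\ge R^{c'}(s\log p)/2$. In either case Theorem 1 applies.

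Now take $\epsilon=\epsilon_*/(2R)$. Since $\epsilon_*/2\le\Psi(s\log p/n_0)$, we have $m_0\le R^{-c'}s\log p$. One of the two summands of $\epsilon_*$ is at least $\epsilon_*/2$. If it is the first, then $Km\le R^{-c'}s\log p$. If it is the second, then $\Gamma_0\le2R^{-2}$. In either case Theorem 2 applies.

It remains to prove (3). Suppose $r^2\le2\log(1/t)$, and put $\epsilon^2=te^{-r^2/2}$. Then $z\ge r$, so $J(\epsilon)\in[t/2,t]$. On $[\epsilon,\sqrt\epsilon]$ we have $b\le3$, and Lemma 1(ii) gives $\Psi(t)\asymp\epsilon$.

Suppose $r^2>2\log(1/t)$, and put $\epsilon=\Psi(t)$. Then $z\le r$, since otherwise $J(\epsilon)\le e^{-r^2/2}<t$. Lemma 1(i) gives $z^2/2=\log(1/t)+O(\log(2+z))$. The second line of (3) follows from $\epsilon^2=e^{-rz}$. ∎
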